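# The Minimax Regret of Disposable Linear Bandits, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a disposable linear bandit, a learner selects $T$ of $K$ arms in $\mathbb R^d$, never repeats an arm, and competes with the best $T$ arms. Korkut and Li (2021) bounded the regret of a computationally intractable policy by $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$, where $\bar\gamma\le1$ is small when the optimal rewards decay quickly. We give a polynomial-time policy with regret

$$O\Big(\min\Big\{T,\ K-T,\ \sqrt{dT\log(K/T)},\ d\sqrt T\Big\}\Big),$$

and prove that this rate is minimax optimal up to a universal constant for all $d\ge2$ and $K>T$. The same policy, without knowing $\bar\gamma$, improves the factor $\sqrt{\bar\gamma}$ to $\bar\gamma$. This exponent is also optimal.

## Introduction

Suppose that we are handed $K$ feature vectors in $\mathbb R^d$ and must pick $T$ of them, one at a time. Picking $a$ returns a noisy reward with mean $\langle a,\theta^*\rangle$, where $\theta^*$ is hidden. A recommender faces this task when it meets a new user and cannot show any item twice. Every experiment then uses up an item, and what is learned helps only through the features of the items that remain.

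Korkut and Li (2021) named this the *disposable* linear bandit. Their main theorem gives regret $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$, where the *shrinkage factor* $\bar\gamma$ describes the rewards of the optimal arms. Their policy optimizes over exponentially many subsets, and the heuristic they run in its place has no regret guarantee.

**This Paper:** We improve the dependence on $d$, the dependence on $\bar\gamma$, and the running time with a single policy. Write

$$m=\min\{T,K-T\},\qquad h=\min\{d,\log(eK/T)\}.$$

1. We prove a lower bound of $\Omega(\min\{m,\sqrt{dmh}\})$ for every $d\ge2$ and $K>T$.
2. We match it, with no extra logarithms, in polynomial time. On every instance the policy also has regret $O(\bar\gamma\log(2T)\sqrt{dTh})$. Up to logarithms, this improves the earlier theorem by the factor $\sqrt{d/(\bar\gamma h)}$.
3. We show that the problem changes character when $\bar\gamma$ falls below order $1/\log T$. Our regret becomes $O(\bar\gamma\sqrt{dT\log(2d)})$ however large $K$ is, and $\Omega(\bar\gamma\sqrt{dT})$ is unavoidable down to $\bar\gamma$ of order $1/d$.

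**Previous Work:** Selection without repetition has been studied under other names. Vanchinathan et al. (2015) analyze an upper-confidence rule for kernel rewards. Xu et al. (2022) bound the Bayesian regret of information-directed sampling by $O(\sqrt{dTH})$, where $H$ is the entropy of the optimal list. Gaucher (2020) treats a nonparametric version. None of these identifies the rate above.

When repetition is allowed, phased elimination has regret $O(\sqrt{dT\log(KT)})$ (Lattimore and Szepesvári 2020, Chapter 22), and Wang (2026) obtained $O(d\sqrt T)$ without logarithms. Both sample a few arms many times, which disposability forbids. We follow Wang in varying the confidence level across phases and, in part (b) of our theorem, in charging the first failed phase. Treating the remaining arms as an arbitrary adaptive menu cannot give our rate: such menus force regret of order $d^{3/4}\sqrt T$ even with polynomially many arms (Jin 2026).

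We explore with volumetric spanners (Hazan and Karnin 2016; Bhaskara, Mahabadi, and Vakilian 2023). Removing spanners repeatedly is an idea from graph sparsification (Koutis 2014). Accepting as well as rejecting arms is standard in top-arm identification (Bubeck, Wang, and Viswanathan 2013). Our lower bounds build on the usual coordinate-flipping and averaging arguments (Lattimore and Szepesvári 2020; Auer et al. 2002).

## Model: Disposable Linear Bandits

The learner knows a horizon $T$ and a multiset $A\subset\mathbb R^d$ of $K>T$ arms. In each period it selects an unused arm $a$ and observes $r_a=\mu_a+\eta_a$, where $\mu_a=\langle a,\theta^*\rangle$. We assume:

1. Bounded means: $0\le\mu_a\le1$ for all $a\in A$.
2. Independent sub-Gaussian noise: $\mathbb E e^{s\eta_a}\le e^{s^2/2}$ for all real $s$.

Korkut and Li assume non-negative means, $\|a\|,\|\theta^*\|\le L$, and sub-Gaussian norm at most $\sigma$. Rescaling rewards by a constant depending on $L$ and $\sigma$ places their model inside ours.

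The *realized regret* is the total mean of the best $T$ arms minus that of the selected arms. Its expectation under a policy $\pi$ is $\mathrm{Reg}(\pi)$.

**Notation:**

- $S(i)$ is the $i$th best arm of $S$, and $\mu_{(i)}=\mu_{A(i)}$. Ties are broken in a fixed order.
- $S^*=\{A(1),\dots,A(T)\}$ is the set of *optimal* arms.
- $c$ and $C$ are positive universal constants that may change between occurrences.

### Lower Regret Bound

**Proposition 1.** *For all $d\ge2$ and $K>T$, and every policy $\pi$, some instance with standard Gaussian noise has*

$$\mathrm{Reg}(\pi)\ge c\min\{m,\sqrt{dmh}\}.$$

*If $m\ge d^2$, the instance also satisfies $\|a\|,\|\theta^*\|\le\sqrt2$.*

The proof is in the Appendix. This is the rate stated in the abstract: $\log(eK/T)\asymp\log(K/T)$ when $K\ge2T$, while $h\asymp1$ and $T\log(K/T)\asymp m$ when $K<2T$.

## Our Algorithm: Layered Elimination

**Spanners and Layers:** A *spanner* of $U$ is a subset $B\subset U$ such that every $a\in U$ equals $\sum_{e\in B}\alpha_e e$ for some $\|\alpha\|_2\le1$. By Cauchy–Schwarz,

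$$aa^\top\preceq\sum_{e\in B}ee^\top\qquad\text{for all }a\in U.\tag{1}$$

We use the following result of Bhaskara, Mahabadi, and Vakilian (2023, Theorem 3.6): every finite $U\subset\mathbb R^d$ has a spanner of size $\min\{3d,|U|\}$, which local search finds in $O(d\log d)$ polynomial-time iterations.

The first *layer* of $U$ is such a spanner. The second is a spanner of what remains, and so on. Every layer but the last has exactly $3d$ arms, and (1) holds whenever $a$ lies in a later layer than $B$.

**Layered Elimination:** For each phase $\ell\ge0$, put

$$N_\ell=3d\,2^\ell,\qquad m_\ell=\min\{m,N_\ell\},\qquad x_\ell=\max\{N_\ell/m,\ m/N_\ell\},$$

$$\lambda_\ell=h+\log x_\ell,\qquad \epsilon_\ell=\sqrt{8\lambda_\ell/2^\ell},\qquad b_\ell=\lceil32x_\ell\rceil.$$

Each interval $[2^j,2^{j+1})$ contains at most two of the $x_\ell$. In particular, $\sum_\ell1/x_\ell\le4$.

> **Algorithm 1: Layered Elimination (LE)**
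>
> Start with active set $U=A$ and budget $n=T$. Let the *shortlist* $W$ be the union of the first $T$ layers of $A$. Selecting an arm removes it from $U$ and lowers $n$ by one. Halt as soon as $n=0$.
>
> For $\ell=0,1,2,\dots$:
>
> 1. **Explore.** Let $B_\ell$ be the union of the first $2^\ell$ layers of $U$. If $K<2T$, draw $\rho$ uniformly from $\{1,\dots,b_\ell\}$ and add the *sampled* layers $\rho,\rho+b_\ell,\rho+2b_\ell,\dots$. Select the arms of $B_\ell$.
> 2. **Estimate.** With $V=\sum_{e\in B_\ell}ee^\top$ and its pseudoinverse $V^+$, set $\hat\mu_a=\max\{0,\ a^\top V^+\sum_{e\in B_\ell}e\,r_e\}$ for $a\in U$.
> 3. **Accept and reject.** Let $\tau$ be the $n$th largest estimate. Select all arms with $\hat\mu_a>\tau+2\epsilon_\ell$. Delete from $U$ all arms with $\hat\mu_a<\tau-2\epsilon_\ell$.
> 4. **Use the shortlist.** Select the $N_\ell$ arms of $U\cap W$ with the largest estimates.

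If fewer layers or arms exist than are requested, all are taken. Step 3 preserves $|U|\ge n$, so the policy is feasible. If Step 2 of phase $\ell$ is reached, the first $2^\ell$ layers were full, and hence $N_\ell<T$.

The sampled layers give the sharp rate when few arms can be left out. The shortlist removes the dependence on $K$ when $\bar\gamma$ is small.

### Our Guarantee

**Shrinkage Factor:** We use the quantity introduced by Korkut and Li. For $s=T-t+1$, let $\gamma_t\in[0,1]$ be the smallest number such that

$$\mu_{S(s)}\le\gamma_t\cdot\frac1s\sum_{i=1}^s\mu_{S(i)}\qquad\text{for all }S\subset A,\ |S|=K-t+1.$$

Set $\Gamma=\sum_{t=1}^T\gamma_t$ and $\bar\gamma=\Gamma/T$.

**Theorem 1.** *LE runs in time polynomial in $K$ and $d$, and satisfies the following.*

*(a) On every instance, $\mathrm{Reg}(\mathrm{LE})\le C\min\{m,\sqrt{dmh}\}$.*

*(b) If $\bar\gamma\le c/\log(2T)$, then $\mathrm{Reg}(\mathrm{LE})\le C\bar\gamma\sqrt{dT\log(2\min\{d,K/T\})}$.*

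*Consequently, on every instance,*

$$\mathrm{Reg}(\mathrm{LE})\le C\min\{1,\bar\gamma\log(2T)\}\sqrt{dTh}.\tag{2}$$

Inequality (2) follows from (a) and (b) because $\log(2\min\{d,K/T\})\le h$. The running time is verified in the next section.

The proof exploits the fact that a badly estimated arm can be selected only once. We therefore allow many confidence intervals to fail, and pay for the amounts by which they fail.

Let $F(U,n)$ be the sum of the $n$ largest means in $U$. The *loss* of a step is the decrease in $F(U,n)$ minus the total mean selected in that step. The losses sum to the realized regret.

For the estimates of phase $\ell$, define

$$\xi_a=(|\hat\mu_a-\mu_a|-\epsilon_\ell)^+,\qquad Y_\ell(z)=\#\{a:\xi_a>z\},\qquad X_\ell=\int_0^\infty\min\{2m,Y_\ell(z)\}\,dz.$$

Thus $X_\ell$ is the sum of the $2m$ largest $\xi_a$. If Step 2 is not reached, we set $X_\ell=Y_\ell=0$.

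**Lemma 1.** *(i) Step 3 of phase $\ell$ loses at most $X_\ell$.*

*(ii) Suppose a later Step 1 or Step 4 selects a set $B$ from state $(U,n)$, and let $S$ be the best $n$ arms of $U$. Then $|B\setminus S|\le m$, and the loss is at most $6\epsilon_\ell|B\setminus S|+X_\ell$.*

*Proof.* We always have $n\le T$ and $|U|-n\le K-T$. Hence $|B\setminus S|\le m$, and any two $n$-subsets of $U$ have a symmetric difference of size at most $2m$.

(i) Let $\nu_a$ be the point of $[\hat\mu_a-\epsilon_\ell,\hat\mu_a+\epsilon_\ell]$ nearest to $\mu_a$, so that $|\nu_a-\mu_a|=\xi_a$. Let $S$ and $S'$ be best $n$-subsets for $\mu$ and $\nu$, respectively. The $n$th largest $\nu_a$ is within $\epsilon_\ell$ of $\tau$, so $S'$ contains every accepted arm and no deleted arm. The loss is therefore at most

$$\sum_{S}\mu_a-\sum_{S'}\mu_a\le\sum_{S}\nu_a-\sum_{S'}\nu_a+\sum_{S\triangle S'}\xi_a\le X_\ell.$$

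(ii) Every arm surviving Step 3 has $|\mu_a-\tau|\le3\epsilon_\ell+\xi_a$. Exchange $B\setminus S$ for equally many arms of $S\setminus B$. This yields an $n$-subset containing $B$ whose total mean is at least $F(U,n)-6\epsilon_\ell|B\setminus S|-X_\ell$. ∎

**Lemma 2.** *Condition on the history before phase $\ell$ and on $B_\ell$, and suppose Step 2 is reached. If $j$ of the selected layers precede an active arm $a$, then for $z>0$ and either sign,*

$$\mathbb P\big(\pm(\hat\mu_a-\mu_a)\ge z\big)\le e^{-jz^2/2}.\tag{3}$$

*One may always take $j=2^\ell$. Moreover, for $z\ge0$,*

$$\mathbb E\min\{2T,Y_\ell(z)\}\le200\,m_\ell\,e^{-\lambda_\ell}e^{-2^\ell z^2/4}.\tag{4}$$

*Proof.* Summing (1) gives $j\,aa^\top\preceq V$. Thus $a$ is in the range of $V$ and $a^\top V^+a\le1/j$. Before clipping at zero, the estimation error is $\langle(V^+)^{1/2}a,v\rangle$, where $v=(V^+)^{1/2}\sum_e e\,\eta_e$ satisfies

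$$\mathbb E e^{\langle g,v\rangle}\le e^{\|g\|^2/2}\qquad\text{for all }g\in\mathbb R^d.\tag{5}$$

Clipping moves the estimate toward $\mu_a\ge0$, so (3) follows from Chernoff's bound.

For (4), write $k=2^\ell$ and note that $k(\epsilon_\ell+z)^2\ge8\lambda_\ell+kz^2$.

*Case $K\ge2T$.* Here $m=T>N_\ell$, so $Te^h=m_\ell e^{\lambda_\ell}$. If $h=\log(eK/T)$, then (3) gives

$$\mathbb EY_\ell(z)\le2Te^he^{-4\lambda_\ell-kz^2/2}.\tag{6}$$

If $h=d$, average (5) over $g\sim\mathcal N(0,I/2)$ to get $\mathbb Ee^{\|v\|^2/4}\le2^{d/2}\le e^h$. All errors are at most $\|v\|/\sqrt k$, so

$$\mathbb P(Y_\ell(z)>0)\le e^he^{-2\lambda_\ell-kz^2/4}.\tag{7}$$

Either inequality implies (4).

*Case $K<2T$.* Divide the layers into consecutive runs of $kb_\ell$ layers, numbered $i=0,1,\dots$. Run $i$ has at most $N_\ell b_\ell$ arms. Each of its active arms is preceded by at least $k\max\{1,i\}$ selected layers. With $q=e^{-4\lambda_\ell-kz^2/2}\le1/2$, (3) gives

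$$\mathbb EY_\ell(z)\le2N_\ell b_\ell\sum_{i\ge0}q^{\max\{1,i\}}\le6N_\ell b_\ell\,q.$$

Now use $N_\ell\le x_\ell m_\ell$, $b_\ell\le33x_\ell$ and $x_\ell\le e^{\lambda_\ell}$. ∎

*Proof of Theorem 1(a).* At most $m$ selected arms lie outside $S^*$, so the regret is at most $m$.

For the other bound, integrating (4) gives $\mathbb EX_\ell\le Cm_\ell\epsilon_\ell$. We next bound $|B\setminus S|$ in Lemma 1.

In Step 4 of phase $\ell$, it is at most $m_\ell$. In Step 1, the first layers contribute at most $N_\ell$. When layers are sampled, $U\setminus S$ has at most $K-T=m$ arms and is fixed before $\rho$ is drawn. The sampled layers thus contribute at most $m/b_\ell\le N_\ell$ in expectation. Hence $\mathbb E|B\setminus S|\le2m_\ell$ in Step 1 of phase $\ell$.

Since means lie in $[0,1]$, the very first step loses at most $2m_0\le2\sqrt{3dm}$ in expectation. Apply Lemma 1 to every other step, using the most recent estimates and $m_{\ell+1}\le2m_\ell$:

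$$\mathrm{Reg}(\mathrm{LE})\le2m_0+\sum_\ell\big(30m_\ell\epsilon_\ell+3\,\mathbb EX_\ell\big)\le2m_0+C\sum_\ell m_\ell\epsilon_\ell.\tag{8}$$

Finally, $m_\ell^2/N_\ell=m/x_\ell$, so

$$\sum_\ell m_\ell\epsilon_\ell\le\sqrt{24\,dmh}\,\sum_\ell\sqrt{\frac{1+\log x_\ell}{x_\ell}}\le C\sqrt{dmh}.\qquad∎$$

For part (b), we first show that a small shrinkage factor forces geometric decay. If all means vanish there is no regret. Otherwise $\gamma_T=1$, so we may assume $\Gamma\ge1$.

**Lemma 3.** *For all $j\le T$ and $y>0$,*

$$\mu_{(j)}\le2^{1-j/(2\Gamma)}\qquad\text{and}\qquad\sum_{a\in S^*,\ \mu_a>0}\mu_a\min\{1,(y/\mu_a)^2\}\le8\Gamma y.$$

*Proof.* Let $p=\lfloor2\Gamma\rfloor$. We claim that $\mu_{(j+p)}\le\mu_{(j)}/2$ whenever $j+p\le T$.

Suppose this fails for some $j$. For each $s\le p+1$, put $t=T-s+1\ge j$, and delete from $A$ its best $j-1$ and worst $t-j$ arms. The best $s$ remaining arms have ranks $j,\dots,j+s-1$, so $\gamma_t>1/2$. Summing gives $\Gamma>(p+1)/2>\Gamma$, a contradiction.

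Iterating the claim proves the first inequality. The claim also shows that each interval $(y2^i,y2^{i+1}]$ contains the means of at most $2\Gamma$ optimal arms. The intervals with $i<0$ contribute at most $4\Gamma y$ to the sum, as do those with $i\ge0$. ∎

*Proof of Theorem 1(b).* Let $M$ be the total mean of the optimal arms that are never selected. Means are non-negative, so $\mathrm{Reg}(\mathrm{LE})\le\mathbb EM$. Lemma 3 with $y=1$ gives $M\le\sum_{S^*}\mu_a\le8\Gamma$.

Put $\alpha=10^{-6}$. If $3d>\alpha T$, then $8\Gamma\le C\bar\gamma\sqrt{dT}$ and we are done. Otherwise let $\ell_*$ be the last index with $N_{\ell_*}\le\alpha T$. Write $N=N_{\ell_*}>\alpha T/2$ and $k=2^{\ell_*}$.

*Most arms have negligible means.* Let $G$ be the best $\lfloor N/2\rfloor$ arms. By Lemma 3, for small enough $c$,

$$\mu_a\le2^{1-\alpha/(8\bar\gamma)}\le1/T\qquad\text{for }a\notin G.\tag{9}$$

If $a\notin W$, then $T$ disjoint layers of $A$ precede $a$, and one of them avoids $G$. By (1) and (9),

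$$\mu_a\le\sqrt{3d}/T\le T^{-1/2}\qquad\text{for }a\notin W.\tag{10}$$

*Clean phases delete nothing.* Call phase $\ell\le\ell_*$ *faulty* if $Y_\ell(0)>T^{3/4}N_\ell^{1/4}$. By (4) and Markov's inequality,

$$\mathbb P(\text{phase }\ell\text{ is faulty}\mid\text{earlier phases})\le200e^{-\lambda_\ell}(N_\ell/T)^{3/4}.\tag{11}$$

Let $\mathcal C_\ell$ be the event that none of the phases $0,\dots,\ell$ is faulty. Since $1/T\le\epsilon_i$ for $i\le\ell_*$, an arm with estimate above $2\epsilon_i$ in phase $i$ either belongs to $G$ or is counted by $Y_i(0)$. This applies to every accepted arm, because $\tau\ge0$. On $\mathcal C_\ell$, the selections in phases $0,\dots,\ell$ therefore number at most:

- $2\sum_iN_i\le4\alpha T$ from the first layers and Step 4;
- $\sum_i(2T/b_i+3d)\le T/4+2\alpha T$ from sampled layers;
- $|G|+\sum_iT^{3/4}N_i^{1/4}\le(\alpha+7\alpha^{1/4})T$ from Step 3.

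The total is below $T/2$, so $n>T/2$ throughout. Fewer than $T/2$ estimates exceed $2\epsilon_i$ in phase $i$, so $\tau\le2\epsilon_i$. Estimates are non-negative, and hence no arm is deleted. Every arm still unselected after phase $\ell$ is thus active, with estimate at most $4\epsilon_\ell$.

Let $M_\ell$ be $\mathbf 1_{\mathcal C_\ell}$ times the total mean of the optimal arms unselected after phase $\ell$, and let $M_{-1}=8\Gamma$. Considering the first faulty phase gives

$$M\le M_{\ell_*}+\sum_{\ell=0}^{\ell_*}M_{\ell-1}\mathbf 1\{\text{phase }\ell\text{ is faulty}\}.\tag{12}$$

*The cost of faulty phases.* An arm with $\mu_a>8\epsilon_\ell$ contributes to $M_\ell$ only if $\hat\mu_a\le\mu_a/2$. By (3), this has probability at most $e^{-2^\ell\mu_a^2/8}\le(8\epsilon_\ell/\mu_a)^2$. Lemma 3 gives $\mathbb EM_\ell\le64\Gamma\epsilon_\ell$.

Since $\lambda_{\ell-1}\le\lambda_\ell+1$, we obtain $e^{-\lambda_\ell}\mathbb EM_{\ell-1}\le C\Gamma2^{-\ell/2}$, which also holds for $\ell=0$. By (11), the sum in (12) has expectation at most

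$$C\Gamma\sum_{\ell\le\ell_*}(N_\ell/T)^{3/4}\sqrt{d/N_\ell}\le C\Gamma\sqrt{d/T}.\tag{13}$$

*The cost when no phase is faulty.* Put $Q=1+2|W|/N$ and $y=8\sqrt{\log(eQ)/k}$. Suppose an arm with $\mu_a>y$ contributes to $M_{\ell_*}$. As $y\ge8/\sqrt T$, (10) shows that $a\in W$. So Step 4 of phase $\ell_*$ selected $N$ other arms of $W$ with estimates at least $\hat\mu_a$. At least $N/2$ of them lie outside $G$, and these have means at most $\mu_a/4$ by (9).

Consequently, either $\hat\mu_a\le\mu_a/2$, or at least $N/2$ arms of $W$ are overestimated by $\mu_a/4$ or more. By (3) and Markov's inequality, this has probability at most

$$Qe^{-k\mu_a^2/32}\le e^{-k\mu_a^2/64}\le(y/\mu_a)^2.$$

Lemma 3 and $|W|\le\min\{3dT,K\}$ now give

$$\mathbb EM_{\ell_*}\le8\Gamma y\le C\Gamma\sqrt{(d/T)\log(2\min\{d,K/T\})}.$$

Adding (13) and substituting $\Gamma=\bar\gamma T$ completes the proof. ∎

**High Probability:** Run LE without sampled layers and with $\lambda_\ell=h+\log(2T)$. The derivations of (6) and (7) hold for every $K$, and show that all $Y_\ell(0)$ vanish with probability at least $1-1/T$.

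On this event, Lemma 1 bounds the realized regret by $m_0+18\sum_{N_\ell<T}N_\ell\epsilon_\ell$. In the nontrivial case of part (b), every missed optimal arm has mean at most $5\epsilon_{\ell_*}$, so $M\le40\Gamma\epsilon_{\ell_*}$. The realized regret then satisfies (2) with $h+\log(2T)$ in place of $h$.

**The Hypercube:** The assumption $\mu_a\le1$ enters (8) only through the term $2m_0$. For means in $[0,\beta]$, the bound becomes $C\sqrt{dmh}+6\beta d$.

Take $A=\{-1,1\}^d$, $\theta^*\in[-1,1]^d$ and $T=2^{d-1}$, and shift all rewards by $d$ using an extra coordinate. The regret is then $O(\sqrt{dT})$. Proposition 1 of Korkut and Li asserts a lower bound of order $d\sqrt T$ here, so at a fixed noise level it cannot hold over its whole stated range. We do not use it.

**Tightness in the Shrinkage Factor:** Let $R(g)$ be the minimax regret over instances with $\bar\gamma\le g$.

**Proposition 2.** *Let $d\ge2$, $K\ge2T$, $T\ge d^4$ and $0<g\le1$.*

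*(i) If $g\ge C/\log(2T)$, then $R(g)\ge c\sqrt{g\,dTh}$.*

*(ii) If $g\ge C/d$, then $R(g)\ge c\,g\sqrt{dT}$.*

*(iii) If $g\le c/(d\log(2T))$, then $R(g)\le1/T$.*

The proof is in the Appendix. In range (i), Theorem 1(a) is within $O(\sqrt{\log T})$ of optimal. For $C/d\le g\le c/\log(2T)$, Theorem 1(b) is within $O(\sqrt{\log d})$ of optimal, and within a constant if $K=O(T)$. Part (iii) shows that the restriction in (ii) is necessary up to a logarithm.

## A Polynomial-Time Implementation

Only phases with $N_\ell<T$ reach Step 2, so there are $O(\log(2T))$ phases. The shortlist and each phase require at most $\lceil K/(3d)\rceil$ spanner computations. The remaining work in a phase is one least-squares fit and one sort. For an explicitly listed arm set, LE therefore uses a number of arithmetic operations polynomial in $K$ and $d$. This completes the proof of Theorem 1.

## Conclusion

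The minimax regret of the disposable linear bandit is $\Theta(\min\{m,\sqrt{dmh}\})$ for $d\ge2$, and a polynomial-time policy attains it. The same policy adapts to the shrinkage factor with the optimal exponent. What remains open is the exact logarithmic dependence of $R(g)$, including its behavior between the ranges of Proposition 2.

## Appendix: Proofs of the Propositions

**Lemma 4.** *Let $1\le n\le T$ and $1\le r\le d-1$ be integers with $n(2^r-1)\le K-T$. There is a number $w$ satisfying*

$$c\min\{1,\sqrt{dr/n}\}\le w\le\min\{1/4,\sqrt{dr/n}\}$$

*with the following property. Fix $z_1,\dots,z_{T-n}\in[3w,1]$. Every policy has regret at least $nw/4$ on some instance with standard Gaussian noise in which $T-n$ arms have means $z_i$ and all others have means in $[0,3w]$. If $n\ge d^2$, the arms and $\theta^*$ have norm at most $\sqrt2$.*

*Proof.* Set

$$\Lambda=e^{32},\quad q=\min\Big\{n,\Big\lfloor\frac{d-1}r\Big\rfloor\Big\},\quad u=\Big\lceil\frac{\Lambda n}q\Big\rceil,\quad\Delta=\min\Big\{\frac1{4r},\frac1{16\Lambda\sqrt u}\Big\},\quad w=r\Delta.$$

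The bounds on $w$ follow from $n/q\le u\le2\Lambda n/q$ and $\min\{n,d/(4r)\}\le q\le d/r$.

*A random instance.* Split $qr$ coordinates into $r$ blocks of size $q$. Draw $n2^r$ independent vectors $x$. Each has one uniform sign at one uniform position in every block, independently across blocks, and zeros elsewhere.

The arms are the *core* arms $(2w,x/\sqrt r)$, the *anchors* $(z_i,0)$, and enough zero vectors to make $K$ in total. Independently draw $\omega$ uniformly from $\{-1,1\}^{qr}$, and let $\theta^*=(1,\Delta\sqrt r\,\omega)$. Unused coordinates are zero. A core arm has mean $2w+\Delta\langle x,\omega\rangle\in[w,3w]$. The arms have norm at most $\sqrt2$, and $\|\theta^*\|^2=1+qw^2\le1+d^2/n$.

*The optimum.* Split the core into $n$ groups of $2^r$ arms. From each group, take an arm with $\langle x,\omega\rangle=r$ among the last $2^r-1$ if there is one, and take the first arm otherwise. The former happens with probability $1-(1-2^{-r})^{2^r-1}\ge1/2$. In the latter case $\langle x,\omega\rangle$ has mean zero. Including the anchors, the expected optimum is at least

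$$\sum_iz_i+2nw+nw/2.$$

*The policy.* Let $x_1,\dots,x_n$ be the vectors of the first $n$ non-anchor arms selected, with $x_s=0$ for a zero arm. Each further non-anchor selection displaces an anchor that is at least as good. The total mean selected is therefore at most

$$\sum_iz_i+2nw+\Delta\sum_{s=1}^n\langle x_s,\omega\rangle.$$

It suffices to show that $\mathbb E\sum_s\langle x_s,\omega\rangle\le nr/4$.

Let $D_j$ be the sum of the first $u$ nonzero terms of $x_{1j},\dots,x_{nj}$, or of all of them if there are fewer. Fix the arms and all signs except $\omega_j$. Stop the experiment at the $u$th selection involving coordinate $j$, or at time $T$. The stopped history determines $D_j$.

The laws of this history under $\omega_j=\pm1$ have relative entropy at most $2u\Delta^2$. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt u$. Since $|D_j|\le u$,

$$\sum_j\mathbb E[\omega_jD_j]\le qr\cdot u\Delta\sqrt u\le nr/8.$$

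The remaining terms involve only coordinates used more than $u$ times, and there are at most $nr/u\le qr/\Lambda$ such coordinates. These terms therefore sum to at most

$$Z=\max_{S,H}\sum_{x\in S}|\mathrm{supp}(x)\cap H|,$$

where $S$ ranges over $n$-subsets of the core and $H$ over sets of at most $qr/\Lambda$ coordinates. For fixed $H$, independence across blocks gives $\mathbb E\Lambda^{|\mathrm{supp}(x)\cap H|}\le e^{\Lambda|H|/q}\le e^r$. Thus

$$\mathbb E\Lambda^Z\le\binom{n2^r}{n}2^{qr}e^{nr}\le e^{4nr},$$

and Jensen's inequality gives $\mathbb EZ\le nr/8$. The regret averaged over instances is at least $nw/4$, so some instance attains this value. ∎

*Proof of Proposition 1.* Apply Lemma 4 with $n=m$, $z_i=1$ and

$$r=\min\big\{d-1,\ \lfloor\log_2(1+(K-T)/m)\rfloor\big\}\ge h/3.\qquad∎$$

*Proof of Proposition 2.* (i) Keep this $r$, and take $n=\lfloor gT/16\rfloor$ and $z_i=2^{-i/n}$. For large $C$, the hypothesis forces $T$ to be large and gives

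$$n\ge gT/32\ge T/\log(2T)\ge d^2,\qquad 3w\le3d/\sqrt n\le T^{-1/8}\le2^{-T/n}.$$

Lemma 4 applies and yields regret at least $c\sqrt{g\,dTh}$.

It remains to check that $\bar\gamma\le g$. Let $|S|=K-t+1$, $s=T-t+1$ and $f=\lfloor s/2\rfloor$. The arm $S(s)$ has some rank $j\le T$ in $A$, and at least half of $S(1),\dots,S(s)$ have rank at most $j-f$. If $f\ge n$, the ratio defining $\gamma_t$ is at most $2z_{j-n}/z_{j-f}=4\cdot2^{-f/n}$. This last bound is trivial if $f<n$. Hence $\Gamma\le8/(1-2^{-1/n})\le16n\le gT$.

(ii) Put $q=\lceil4/g\rceil$, $p=\lfloor(d-1)/q\rfloor\ge1$ and $u=\lfloor2T/(pq)\rfloor$. Then

$$3T/2\le pqu\le2T,\qquad gT/4\le pu\le gT/2,\qquad u\le8T/d.$$

Take $u$ copies of each of $pq$ basis vectors $e_{ij}$, where $i\le p$ and $j\le q$, and add zero vectors to reach $K$ arms. For each $i$, independently choose a uniform $J_i\le q$. The copies of $e_{iJ_i}$ are *good* and have mean $\Delta=1/(6\sqrt u)$. All other means are zero.

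Finally, use one more coordinate to add the known amount $\zeta^l$ to the mean of the $l$th arm, where $\zeta>0$ is arbitrarily small. If $s=T-t+1\ge pu+2$, the best $s$ arms of any set include two that are not good, so $\gamma_t\le T\zeta$. Therefore $\Gamma\le pu+1+T^2\zeta\le gT$.

Let $n_{ij}\le u$ count the selections from group $(i,j)$. Changing $J_i$ alters $2u$ means by $\Delta$, so the two laws of the history have relative entropy at most $u\Delta^2$. Pinsker's inequality gives $\mathbb E[n_{ij}\mid J_i=j]\le\mathbb En_{ij}+u/6$. The expected number of good selections is then at most $T/q+pu/6\le5pu/6$. The average regret is at least $\Delta pu/6-T\zeta\ge c\,g\sqrt{dT}$.

(iii) Select arms in layer order. This uses $j=\lfloor T/(3d)\rfloor\ge T/(6d)$ complete layers, one of which avoids the best $j-1$ arms. By (1), every unselected arm has mean at most $\sqrt{3d}\,\mu_{(j)}$. By Lemma 3, the regret is at most $T\sqrt{3d}\,2^{1-1/(12dg)}$, which is at most $1/T$ for small enough $c$. ∎
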